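# A SHORT PROOF OF ROOT-$n$ NORMALITY FOR A SEMIPARAMETRIC BINOMIAL MIXTURE WITH A DEGENERATE COMPONENT

Claude

*Autonomous unpublished manuscript*

*Abstract:* Counts with excess zeros can be described by mixing a point mass at zero with a binomial distribution whose success probability varies smoothly with a predictor. The main theorem of Cao and Yao (2012) gives the normal limit of a one-step backfitting estimate of the mixing proportion. We prove it from the means and variances of kernel averages, with no uniform convergence result. The smoothness and positivity conditions are taken to hold throughout a compact design interval, the kernel is square integrable, and the bandwidth satisfies $nh^4\to0$ and $nh^2\to\infty$. This range contains the one used in the original proof. The original statement prints the weaker requirement $nh^2\log(1/h)\to\infty$, and an example shows that it is not sufficient. For bounded kernels we find the correct limit over the whole printed range.

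*Key words and phrases:* local likelihood, one-step backfitting, undersmoothing, zero inflation

## 1 Introduction

Weekly counts of rain days, like many bounded counts, contain more zeros than a binomial distribution allows. For such data Cao and Yao (2012) studied the model

$$P(X=x\mid T=t)=\pi I(x=0)+(1-\pi)\,\mathrm{Bin}(x;N,p(t)),\qquad N\ge2, \tag{1}$$

where $\mathrm{Bin}(x;N,p)$ is the binomial mass function, $\pi$ is a constant (their $\pi_1$), and $p(\cdot)$ is an unknown smooth function. They estimate $p(\cdot)$ by local likelihood with bandwidth $h$, insert the result into the full likelihood, and maximize over $\pi$. Their Theorem 3.3 states that this estimate $\tilde\pi$ is asymptotically normal at the parametric rate. It is the central result of their theory, the other limit theorems being standard pointwise ones.

One-step estimates of this kind were analyzed by Carroll et al. (1997) and Li and Liang (2008) for partially linear models, and by Huang and Yao (2012) for mixtures of regressions; Xiang, Yao and Yang (2018) survey the mixture literature. The only earlier proof of Theorem 3.3 that we know is the original one. It expands the score about the true $\pi$, substitutes a linear representation of the local estimate, and reduces a double sum to a single sum. The hard part is to make the representation hold uniformly over the design points, with error $o_p(n^{-1/2})$. For this, Cao and Yao refer to the arguments of Carroll et al. (1997) and Li and Liang (2008). Uniform convergence also underlies the kernel theory of Newey and McFadden (1994, Section 8) and the sharper analysis of average derivatives by Cattaneo, Crump and Jansson (2013). Choi and Yang (2020) bound remainders in expectation, as we do, but take asymptotic linearity and the remainder bounds as assumptions.

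For model (1) the uniform step can be dropped. When three kernel averages are near their targets, the local estimate is an explicit smooth function of them. When they are not, the observation in question still contributes a bounded amount to the score. A quadratic Taylor bound therefore holds for every sample, and its expectation is an ordinary mean squared error. The estimating equation is also monotone, so we need neither a preliminary consistency proof nor a limit for the estimated Hessian. The only distributional limit we invoke is the central limit theorem for bounded i.i.d. variables.

The separate devices are classical. Splitting a likelihood into a zero part and a zero-truncated part is the hurdle factorization (Mullahy 1986). For binomial counts see Farewell and Sprott (1988) and, with a parametric success probability, Zheng et al. (2026). Using boundedness to turn a local expansion into a moment bound goes back to Cramér (1946, Section 27.7). Reading a limit law off a monotone equation is the method of Huber (1964). Our contribution is to combine them so that they replace the uniform representation.

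Section 2 describes the estimates and Section 3 states the theorem. Section 4 resolves a discrepancy between the bandwidth conditions in the original statement and proof. The conditions and all proofs are in the appendix.

## 2 Methods

Let $(t_i,x_i)$, $i=1,\dots,n$, be independent copies of $(T,X)$, where $T$ has density $g$ on an interval $J$. Put $y_i=I(x_i>0)$, $z_i=1-y_i$ and $w_i=(z_i,y_i,x_i)$. Define

$$q(p)=1-(1-p)^N,\qquad M(p)=\frac{Np}{q(p)}=\frac{N}{\sum_{k=0}^{N-1}(1-p)^k}.$$

Since $N\ge2$, we have $M'>0$, and $M$ maps $(0,1)$ onto $(1,N)$ with a smooth inverse. Given $T=t$, the probability of a positive count and the mean of a positive count are

$$\rho(t)=(1-\pi)q(p(t)),\qquad m(t)=M(p(t)).$$

The letter $a$ denotes a candidate value of $\pi$, and

$$l(x,a,p)=\log\{aI(x=0)+(1-a)\mathrm{Bin}(x;N,p)\}.$$

### 2.1 Local estimate of the success probability

Let $K_h(\cdot)=h^{-1}K(\cdot/h)$. The first step takes $(\hat\pi(t),\hat p(t))$ to maximize

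$$\ell(a,p)=\frac1n\sum_{j=1}^nK_h(t_j-t)\,l(x_j,a,p) \tag{2}$$

over $[0,1]^2$. Any measurable choice of a maximizer, or of a stationary point in $(0,1)^2$, may be used. Consider the kernel averages

$$\bar w(t)=(\bar z,\bar y,\bar x)=\frac1n\sum_{j=1}^nK_h(t_j-t)w_j$$

and the open cone

$$\mathcal C=\Big\{(z,y,x):\ z>0,\ \ 0<y<x<Ny,\ \ \frac{y}{y+z}<q\big(M^{-1}(x/y)\big)\Big\}.$$

**Lemma 2.1.** *If $\bar w(t)\in\mathcal C$, then $\hat p(t)=M^{-1}(\bar x/\bar y)$.*

When $\bar w(t)\notin\mathcal C$, we use only that $0\le\hat p(t)\le1$.

### 2.2 Global estimate of the proportion

The second step maximizes $n^{-1}\sum_i l(x_i,a,\hat p(t_i))$ over $a\in[0,1]$. With the terms free of $a$ removed, $\tilde\pi$ is a maximizer of the concave function

$$\ell_1(a)=\frac1n\sum_{i=1}^n\big[z_i\log\{1-(1-a)q(\hat p(t_i))\}+y_i\log(1-a)\big].$$

For $0<a<1$, differentiation gives

$$n(1-a)\ell_1'(a)=S(a)-n,\qquad S(a)=\sum_{i=1}^n\frac{z_i}{1-(1-a)q(\hat p(t_i))}.$$

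Hence, by concavity,

$$P\{S(a)<n\}\le P(\tilde\pi\le a)\le P\{S(a)\le n\}. \tag{3}$$

Every denominator in $S(a)$ lies in $[a,1]$. If $\bar w(t_i)\in\mathcal C$, the $i$th summand equals $z_i\phi_a(\bar x/\bar y)$, where

$$\phi_a(v)=\frac1{1-(1-a)q(M^{-1}(v))},\qquad 1<v<N.$$

## 3 Statistical Theory

Let $l_\pi$ and $l_p$ be the partial derivatives of $l(X,a,p)$ in $a$ and $p$, evaluated at $(\pi,p(T))$. Let $\mathcal I(t)$ be their Fisher information matrix given $T=t$, with off-diagonal entry $\mathcal I_{\pi p}(t)$. Write $\psi$ for the second entry of $\mathcal I(T)^{-1}(l_\pi,l_p)^{\top}$, and set

$$\mathcal I_\pi=E(l_\pi^2),\qquad \xi=l_\pi-\mathcal I_{\pi p}(T)\psi,\qquad \Sigma=\mathrm{var}(\xi).$$

By the information identity, $\mathcal I_\pi$ and $\Sigma$ are the quantities in Theorem 3.3 of Cao and Yao (2012).

**Theorem 3.1.** *Suppose that Conditions A–D of the appendix hold, $nh^4\to0$ and $nh^2\to\infty$. Then*

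$$\sqrt n(\tilde\pi-\pi)\xrightarrow{D}N(0,\mathcal I_\pi^{-2}\Sigma).$$

Consistency of $\tilde\pi$ is part of the conclusion. Together, the two bandwidth conditions say that $h^2+(nh)^{-1}=o(n^{-1/2})$. The left side is the elementary bound on the mean squared error of a kernel average, valid up to the boundary.

## 4 Bandwidth Conditions

The proof of Cao and Yao (2012) uses $nh^2/\log(1/h)\to\infty$, as do Li and Liang (2008). Theorem 3.1 covers that range and removes the logarithm. The statement of their Theorem 3.3, however, reads $nh^2\log(1/h)\to\infty$, presumably a misprint. The next result shows what happens for the additional bandwidths this allows. It plays no part in the proof of Theorem 3.1.

Let $\nu_0=\int K^2$ and $\sigma^2(t)=\mathrm{var}(X\mid X>0,T=t)$, and define

$$B(a)=\frac{\nu_0}2\int_J\frac{1-\rho(t)}{\rho(t)}\,\phi_a''(m(t))\,\sigma^2(t)\,dt,\qquad \beta=\frac{B(\pi)}{(1-\pi)\mathcal I_\pi}.$$

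**Theorem 4.1.** *Suppose that Conditions A–D hold, $K$ is bounded, $nh^4\to0$ and $n^2h^3\to\infty$. Then*

$$\sqrt n\Big(\tilde\pi-\pi-\frac{\beta}{nh}\Big)\xrightarrow{D}N(0,\mathcal I_\pi^{-2}\Sigma).$$

The printed condition implies $n^2h^3\to\infty$, because $n^2h^3=\{nh^2\log(1/h)\}^2/\{h\log^2(1/h)\}$. So, for bounded kernels and bandwidths in the printed range, the printed conclusion holds if and only if $nh^2\to\infty$ or $\beta=0$. The term $\beta/(nh)$ is a nonlinearity bias of the kind studied by Cattaneo, Crump and Jansson (2013) and Cattaneo and Jansson (2018).

For an example, let $N=2$, $\pi=1/2$, $p(t)\equiv1/2$, and let $T$ be uniform on $[0,1]$. Then $\rho=3/8$, $m=4/3$, $\sigma^2=2/9$ and $\mathcal I_\pi=12/5$. Also $\phi_\pi(v)=v^2/(v^2-2v+2)$, so $\phi_\pi''(4/3)=-351/125$ and $\beta=-13\nu_0/30$. The bandwidth $h=n^{-1/2}$ satisfies both printed conditions. Yet for every bounded kernel satisfying Condition C, the normal limit of $\sqrt n(\tilde\pi-\pi)$ has mean $-13\nu_0/30\ne0$.

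## Appendix

### Technical Conditions:

A. $0<\pi<1$, and $p:J\to(0,1)$ is twice continuously differentiable.

B. $J$ is a compact interval, on which $g$ is positive and Lipschitz.

C. $K$ is a symmetric probability density that vanishes outside $[-1,1]$, and $\nu_0<\infty$.

D. $h\to0$ and $nh\to\infty$.

These are the conditions of Cao and Yao (2012), with less smoothness asked of $g$ and two tacit requirements made explicit. First, $\nu_0$ must be finite, since it appears in their variance formula for the local estimate. Second, they state A and B at a single point, whereas $\tilde\pi$ depends on the whole design. We read these two conditions as holding throughout a compact design interval.

Some restriction on the design is unavoidable. If $T$ is Cauchy and $p$ is constant, the number of zero counts with $|t_i|>\sqrt n$ is of order $\sqrt n$. On average only $O(h\sqrt n)$ of them have another design point within distance $h$. At each of the others, $(1,p)$ maximizes (2) for every $p$. This leaves $S(\pi)$ undetermined by an amount of order $\sqrt n$, which is the scale of the theorem.

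*Proof of Lemma 2.1.*

Since $\bar y>0$ and $\bar x<N\bar y$, (2) equals $-\infty$ if $a=1$ or $p\in\{0,1\}$. Elsewhere use the coordinates $r=(1-a)q(p)$ and $p$. Up to a constant, (2) is

$$\big[\bar z\log(1-r)+\bar y\log r\big]+\big[\bar x\log p+(N\bar y-\bar x)\log(1-p)-\bar y\log q(p)\big].$$

The derivatives of the two brackets are

$$\frac{\bar y-(\bar y+\bar z)r}{r(1-r)}\qquad\text{and}\qquad\frac{\bar x-\bar yM(p)}{p(1-p)}. \tag{4}$$

Each has a single zero, where it passes from positive to negative. The zeros are $r=\bar y/(\bar y+\bar z)$ and $p=M^{-1}(\bar x/\bar y)$, and by the definition of $\mathcal C$ they correspond to some $a\in(0,1)$. This point is therefore the only maximizer and the only stationary point. $\square$

*Proof of Theorem 3.1.*

Let $a=a_n$ be any nonrandom sequence with $a-\pi=o(n^{-1/4})$, and let $n$ be large. Constants $C$ and order terms are uniform in $t\in J$ and $a\in[\pi/2,1]$. Write $K_{ij}=K_h(t_j-t_i)$, $m_i=m(t_i)$, and similarly for other functions of $t$. Put

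$$\kappa(t)=EK_h(T-t),\qquad \mu(t)=E(w_1\mid t_1=t)=(1-\rho(t),\ \rho(t),\ \rho(t)m(t)).$$

Conditions B and C give $\frac12\min g\le\kappa\le\max g$ on $J$, and $EK_h^2(T-t)\le C/h$.

**Step 1: a Taylor bound valid for every sample.** Let $\Delta_i=\bar w(t_i)-\kappa_i\mu_i$ and $c=\phi_a'(m)/(\kappa\rho)$. Define $R_i$ by

$$\frac1{1-(1-a)q(\hat p(t_i))}=\phi_a(m_i)+\frac{c_i}n\sum_{j=1}^nK_{ij}y_j(x_j-m_i)+R_i. \tag{5}$$

The first two terms on the right are the linear Taylor polynomial of $(z,y,x)\mapsto\phi_a(x/y)$ about $\kappa_i\mu_i$, evaluated at $\bar w(t_i)$. We claim that

$$|R_i|\le C\|\Delta_i\|^2.$$

Since $\rho(t)<q(p(t))$, all the points $\kappa(t)\mu(t)$ lie in a compact subset of $\mathcal C$ that does not depend on $n$. Choose $\varepsilon>0$ so that the closed $\varepsilon$-neighborhood of this set lies in $\mathcal C$. If $\|\Delta_i\|\le\varepsilon$, the claim follows from Lemma 2.1 and Taylor's theorem. If $\|\Delta_i\|>\varepsilon$, the left side of (5) is still at most $1/a$. Thus $|R_i|\le C(1+\|\Delta_i\|)\le C(\varepsilon^{-2}+\varepsilon^{-1})\|\Delta_i\|^2$, and the claim holds again.

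The term $j=i$ of $\bar w(t_i)$ is $O\{(nh)^{-1}\}$. Given $t_i$, the sum of the other terms has variance $O\{(nh)^{-1}\}$. Its mean is $\kappa_i\mu_i+O(h+n^{-1})$, because $\mu$ is Lipschitz. Hence $E\|\Delta_i\|^2\le C\{h^2+(nh)^{-1}\}$, and

$$E\Big|\sum_iz_iR_i\Big|\le C(nh^2+h^{-1})=o(\sqrt n). \tag{6}$$

This is the only place where $nh^2\to\infty$ is used.

**Step 2: the linear term.** Multiply the middle term of (5) by $z_i$ and sum over $i$. The diagonal terms vanish because $z_iy_i=0$. With $e_j=y_j(x_j-m_j)$, the result is

$$\sum_j\hat\omega_je_j+\frac1n\sum_{i\ne j}D_{ij},\qquad \hat\omega_j=\frac1n\sum_{i:\,i\ne j}K_{ij}z_ic_i,\qquad D_{ij}=z_ic_iK_{ij}y_j(m_j-m_i).$$

Let $\omega=(1-\rho)\phi_\pi'(m)/\rho$. Given $t_1=t$, the kernel average $\hat\omega_1$ has variance $O\{(nh)^{-1}\}$ and mean

$$(1-n^{-1})\int_JK_h(s-t)\{1-\rho(s)\}c(s)g(s)\,ds.$$

This mean is bounded. It tends to $\omega(t)$ unless $t$ is an endpoint of $J$, since $a\to\pi$ and $\sup_{|s-t|\le h}|\kappa(s)-g(t)|\to0$. By bounded convergence, $E(\hat\omega_1-\omega_1)^2\to0$. Given all the pairs $(t_i,y_i)$, the $\hat\omega_j$ are fixed, while the $e_j$ are independent, centered and bounded by $N$. Therefore

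$$E\Big\{\sum_j(\hat\omega_j-\omega_j)e_j\Big\}^2\le nN^2E(\hat\omega_1-\omega_1)^2=o(n).$$

Next, $ED_{12}^2\le Ch^2EK_{12}^2=O(h)$, and $E(D_{12}\mid t_1=t)$ is a bounded multiple of

$$\int_JK_h(s-t)g(s)\rho(s)\{m(s)-m(t)\}\,ds=g(t)\rho(t)m'(t)\int_JK_h(s-t)(s-t)\,ds+O(h^2).$$

The last integral is at most $h$ in absolute value. By symmetry it vanishes unless $t$ is within $h$ of an endpoint, which has probability $O(h)$. So $ED_{12}=O(h^2)$. Terms $D_{ij}$ with no common index are independent, and at most $4n^3$ ordered pairs of terms share an index. Hence

$$E\Big(\frac1n\sum_{i\ne j}D_{ij}\Big)^2\le n^2(ED_{12})^2+4nED_{12}^2=O(n^2h^4+nh)=o(n).$$

The linear term is thus $\sum_j\omega_je_j+o_p(\sqrt n)$.

**Step 3: the constants.** Work conditionally on $T=t$ and suppress arguments and indices. Applying (4) to a single observation, together with the chain rule, gives

$$l_\pi=\frac1{1-\pi}\Big(\frac z{1-\rho}-1\Big),\qquad l_p=-(1-\pi)\frac{q'}q\,l_\pi+\frac e{p(1-p)}.$$

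Since $E(e\mid y)=0$, we have $E(el_\pi)=0$. Consequently

$$E(l_\pi^2\mid T=t)=\frac q{(1-\pi)(1-\rho)},\qquad \mathcal I_{\pi p}=-\frac{q'}{1-\rho}.$$

Differentiating the identity $E[y\{x-M(p)\}]=0$ in $p$ gives $E(el_p)=\rho M'$. Now $\psi$ is the unique linear combination of $l_\pi$ and $l_p$ with $E(\psi l_\pi)=0$ and $E(\psi l_p)=1$, so $\psi=e/(\rho M')$. As $\phi_\pi'(m)=(1-\pi)q'/\{(1-\rho)^2M'\}$, it follows that $\omega e=-(1-\pi)\mathcal I_{\pi p}\psi$. Therefore

$$\frac z{1-\rho}-1+\omega e=(1-\pi)\xi. \tag{7}$$

In particular $\xi$ is bounded and centered, and $\Sigma\ge\mathcal I_\pi>0$.

**Step 4: conclusion.** Expanding the first term on the right of (5) in $a$,

$$\sum_iz_i\phi_a(m_i)=\sum_i\frac{z_i}{1-\rho_i}-(a-\pi)\sum_i\frac{z_iq(p(t_i))}{(1-\rho_i)^2}+O\{n(a-\pi)^2\}.$$

The last sum has bounded i.i.d. terms, whose mean is $(1-\pi)\mathcal I_\pi$ by Step 3. It therefore equals $n(1-\pi)\mathcal I_\pi+O_p(\sqrt n)$. Combining this with (5), Step 2 and (7),

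$$S(a)-n=(1-\pi)\Big\{\sum_i\xi_i-n(a-\pi)\mathcal I_\pi\Big\}+\sum_iz_iR_i+o_p(\sqrt n). \tag{8}$$

Fix $u\in\mathbb R$ and take $a=\pi+u/\sqrt n$. By (6), (8) and the central limit theorem,

$$\frac{S(a)-n}{(1-\pi)\sqrt n}\xrightarrow{D}N(-u\mathcal I_\pi,\Sigma). \tag{9}$$

Both bounds in (3) then tend to $\Phi(u\mathcal I_\pi/\sqrt\Sigma)$, where $\Phi$ is the standard normal distribution function. So does $P\{\sqrt n(\tilde\pi-\pi)\le u\}$. $\square$

*Proof of Theorem 4.1.*

Take $a=\pi+\beta/(nh)+u/\sqrt n$. Since $h^{-1}=o(n^{2/3})$, we have $a-\pi=o(n^{-1/3})$, and (8) applies. It suffices to show that

$$\sum_iz_iR_i=B(\pi)/h+o_p(\sqrt n), \tag{10}$$

for then (9) holds for this $a$, and (3) completes the proof.

Let $Q_i$ be the symmetric bilinear form given by half the Hessian of $\phi_a(x/y)$ at $\kappa_i\mu_i$. For $w=(z,y,x)$,

$$Q_i(w,w)=\frac{\frac12\phi_a''(m_i)(x-m_iy)^2-\phi_a'(m_i)(x-m_iy)y}{(\kappa_i\rho_i)^2}.$$

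The two cases of Step 1, with one more Taylor term, give $|R_i-Q_i(\Delta_i,\Delta_i)|\le C\|\Delta_i\|^3$.

For $j\ne i$ put $\zeta_{ij}=K_{ij}w_j-E(K_{ij}w_j\mid t_i)$, and let $\bar\zeta_i=n^{-1}\sum_{j\ne i}\zeta_{ij}$. By Step 1, $\|\Delta_i-\bar\zeta_i\|\le C\{h+(nh)^{-1}\}$. Given $t_i$ the $\zeta_{ij}$ are independent and centered. As $K$ is bounded,

$$E\|\bar\zeta_i\|^4\le Cn^{-4}(nh^{-3}+n^2h^{-2})=O\{(nh)^{-2}\}.$$

It follows that

$$E|R_i-Q_i(\bar\zeta_i,\bar\zeta_i)|\le C\{h^2+(h/n)^{1/2}+(nh)^{-3/2}\}=o(n^{-1/2}).$$

We may therefore replace the left side of (10) by $n^{-2}\sum_i\sum_{j,k\ne i}H_{ijk}$, where

$$H_{ijk}=z_iQ_i(\zeta_{ij},\zeta_{ik}),\qquad |H_{ijk}|\le C(1+K_{ij})(1+K_{ik}).$$

Consider first the terms with $j\ne k$. Each has mean zero when integrated over observation $j$ alone, or over observation $k$ alone. For two such terms, $E(H_{ijk}H_{i'j'k'})$ thus vanishes except in two cases.

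- The two index sets coincide. There are $O(n^3)$ such pairs, each contributing $O(h^{-2})$ by the Cauchy–Schwarz inequality.
- $\{j,k\}=\{j',k'\}$ and $i\ne i'$. There are $O(n^4)$ such pairs. Each contributes $O(h^{-1})$, on bounding one kernel factor by $C/h$ and integrating the other three.

This part of the sum has second moment $O\{(nh^2)^{-1}+h^{-1}\}=o(n)$.

For the terms with $j=k$, the count of shared indices in Step 2 bounds the variance by $4n^{-1}EH_{122}^2=O(n^{-1}h^{-3})=o(n)$. Their total mean is

$$(1-n^{-1})EH_{122}=E\{z_1K_{12}^2Q_1(w_2,w_2)\}+O(1).$$

When $|t_2-t_1|\le h$ we have $x_2-m_1y_2=e_2+O(h)$, so

$$E\{Q_1(w_2,w_2)\mid t_1,t_2\}=\frac{\phi_a''(m_1)\sigma^2(t_1)}{2\kappa_1^2\rho_1}+O(h).$$

If $t_1$ is at least $h$ from the endpoints of $J$, then $E(K_{12}^2\mid t_1)=\nu_0g(t_1)/h+O(1)$ and $\kappa_1=g(t_1)+O(h)$. The remaining values of $t_1$ have probability $O(h)$ and contribute $O(1)$. The total mean is therefore $B(a)/h+O(1)$. Finally, $|B(a)-B(\pi)|/h\le C|a-\pi|/h=o(n^{1/3})$, which proves (10). $\square$
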